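\documentclass[aps,11pt]{revtex4-1}

\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\bC{\mathbf{C}}
\newcommand\bD{\mathbf{D}}
\newcommand\bF{\mathbf{F}}
\newcommand\bQ{\mathbf{R}}
\newcommand\mV{\mathcal{V}}
\def\o{\omega}
\newcommand\qed{$\square$}

\begin{document}

\title{Directional question difficulty: sharp limits on anisotropy for sequential sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dependence of question difficulty on direction is considered. Perevalov and Grace described isotropic information sources by a scalar pseudotemperature and proposed a rank-2 tensor for anisotropic ones. Here two requirements are imposed on a finite nonnegative difficulty functional, defined for all finite Borel partitions of a cube and all absolutely continuous priors. One is the chain rule. The other is that no answer raise the expected difficulty of a yes/no question about an event of probability $p$ by more than $O(p)$. It is shown that questions asking for $n$ binary digits of a linear coordinate then have the same difficulty, up to $K(\log n+t)+O(1)$, outside a set of directions of measure $O(2^{-t})$. The constant $K$ is the supremum of the difficulties of yes/no questions, and it is automatically finite. Along a subsequence of resolutions, the leading term is given in almost every direction by a scalar pseudotemperature. The term $K\log n$ is sharp, including the constant. If only the chain rule is kept, any constant positive semidefinite tensor can enter at order $n$. The least possible worst-case harm done by answers, per bit of question entropy, is then exactly the difference between its extreme eigenvalues.
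\end{abstract}

\keywords{information theory; question difficulty; pseudotemperature; anisotropy; projection theorems}

\maketitle

\section{\label{s:intro}Introduction}
Anyone who consults experts finds that their knowledge is uneven. It can be uneven in {\it location}: a grocer may know apples well and peaches poorly. It can also be uneven in {\it direction}: the grocer may judge the color of any fruit well and its sweetness poorly. A quantitative theory of information acquisition should say how far each kind of unevenness can go.

Perevalov and Grace \cite{PG1} proposed a model of the first kind. They identify a question with a partition $\bC=\{C_1,\dotsc,C_r\}$ of a parameter space $\Omega$ carrying a prior $P$, and assign to it the difficulty, or {\it pseudoenergy},
\begin{equation}
G_u(\bC,P)=\sum_{j=1}^r\Big(\int_{C_j}u\,dP\Big)\log\frac1{P(C_j)},
\label{eq:PG}
\end{equation}
where the function $u\ge0$ is the {\it pseudotemperature} of the source. They regard this as the isotropic member of a hierarchy of models. Their conclusion announces, without details, that weaker postulates allow directional knowledge, with an arbitrary rank-2 tensor in the place of $u$.

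The purpose of the present article is to find how far such an extension can go. Since no tensor functional is specified in \cite{PG1}, we examine the behavior that a tensor pseudotemperature would be expected to produce. Let $\Omega$ be a cube, and ask for the coordinate $\theta\cdot\o$ in a direction $\theta$ to $n$ binary digits. For bounded $u$ and a prior of bounded density, (\ref{eq:PG}) gives this question the difficulty $n\int u\,dP+O(1)$. By a {\it tensor law} we mean the corresponding asymptotics with a field $U$ of symmetric matrices:
\begin{equation}
n\int\theta^{\top}U(\o)\,\theta\;dP(\o)+o(n).
\label{eq:tensor}
\end{equation}

We assume no formula, symmetry, homogeneity or continuity for the difficulty. We keep the chain rule of \cite{PG1}, and we keep track of how much an answer to one question can raise the expected difficulty of another. A source is called {\it regular} if, for yes/no questions about events of probability $p$, this increase is $O(p)$. Sources that are never harmed by answers are regular. So is (\ref{eq:PG}) for every bounded $u$.

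There are three main findings. First, a regular source that obeys the chain rule has no tensor law except a scalar one. Its advantage in one direction over another is at most $K\log n+O(1)$ outside a small set of directions, where $K$ is the supremum of the difficulties of yes/no questions (Theorems~\ref{th:iso} and~\ref{th:scalar}). Second, the term $K\log n$ is attained. In the plane, any continuous function of direction with values in $[0,1]$ occurs, almost everywhere, as the coefficient of $\log n$ for a source with $K\le1$ that is never harmed by answers (Theorem~\ref{th:sharp}). Third, without regularity the chain rule permits (\ref{eq:tensor}) for every constant positive semidefinite $U$, and we find exactly how harmful answers then have to be (Theorem~\ref{th:price}).

\subsection{Related work}
The sequels \cite{PG2,PG3,PG4} to \cite{PG1} work with the isotropic functional, and we know of no later treatment of the tensor proposal. Classical characterizations of entropy, such as that of Acz\'el, Forte and Ng \cite{AFN}, assume that only the probabilities of the cells matter, so that directions do not arise. The link between concavity and the usefulness of every experiment goes back to DeGroot \cite{degroot}. In economics, the chain rule is associated with uniformly posterior separable costs \cite{CDL}. Costs of this type that reflect the structure of the state space were constructed in \cite{HW,WJ}.

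Mathematically, the closest results are the projection theorems that began with Marstrand \cite{marstrand} and Kaufman \cite{kaufman}. Versions for information dimension and for entropy appear in \cite{HK,orponen}. Falconer \cite{falconer-cap} compares the covering numbers of all projections of a set with one capacity, up to a logarithmic factor that corresponds to our $\log n$. When the difficulty is a Shannon entropy conditioned on a classical observation, Theorem~\ref{th:iso} is within reach of these methods, and we claim no novelty for that case. They estimate the energy of a measure, however, and an axiomatically described source supplies no posterior measure whose energy could be estimated.

The same obstacle arises with the leftover hash lemma, which is known for classical \cite{ILL} and quantum \cite{TSSR} side information. Our main tool, Theorem~\ref{th:comp}, is a hashing inequality that needs only the chain rule and approximate concavity. Its use of Jensen's inequality with pairwise collision probabilities resembles the proof of the convex split lemma \cite{ADJ}.

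Several ingredients are borrowed. The combinatorial step in Lemma~\ref{l:K} is the argument for strong boundedness of Boolean algebras, as in Proposition~4.4 of Cornulier \cite{cornulier}. The noise in Theorem~\ref{th:sharp} adapts the digit-by-digit Kakeya constructions of Sawyer \cite{sawyer} and Keich \cite{keich}, and that theorem is a quantitative relative of Falconer's digital sundial \cite{falconer-sun}. The functional in Theorem~\ref{th:price} is built from the entropy of a convex corner \cite{CKLMS}, which is also Kalton's indicator functional \cite{kalton}.

\subsection{Outline}
Sections~\ref{s:prelim} and~\ref{s:frame} fix the notation and describe questions and answers. Section~\ref{s:difficulty} states the postulates. Section~\ref{s:relations} compares a fixed question with a random one, and Section~\ref{s:iso} deduces isotropy. Section~\ref{s:aniso} constructs the extremal anisotropic sources. Examples are given in Section~\ref{s:examples}, and Section~\ref{s:conclusion} concludes.

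\section{\label{s:prelim}Preliminaries}
Throughout, $\Omega=[0,1)^d$ with $d\ge2$, and $\lambda$ is Lebesgue measure on $\Omega$. Logarithms are binary. The letter $c$ denotes a positive constant that depends only on $d$ and may change from line to line. A {\it direction} is a unit vector. We write $\sigma$ for the uniform probability measure on directions, and $\sigma_W$ for that on the directions of a subspace $W$. Both are understood as outer measures, so no measurability of the difficulty has to be assumed. If $\dim W\ge2$, then
\begin{equation}
\sigma_W\{\theta:|\theta\cdot z|\le r\}\le cr/|z|\qquad(z\in W\setminus\{0\},\ r>0).
\label{eq:band}
\end{equation}

A {\it weight} is a finite nonnegative measure $a$ on $\Omega$ that is absolutely continuous with respect to $\lambda$. Its mass is $|a|$, and its restriction to a set $C$ is $a|_C$. A {\it prior} is a weight of mass one. For a prior $P$ and $P(C)>0$, put $P_C=P|_C/P(C)$. The complement of $C$ is $\overline C$.

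\section{\label{s:frame}Information acquisition}
\subsection{Questions}
Only the complete questions of \cite{PG1} will be needed.

{\bf Definition:} A {\it question} is a finite partition $\bC$ of $\Omega$ into Borel sets, called its cells. The common refinement of $\bC$ and $\bD$ is denoted by $\bC\cap\bD$.

Empty cells are allowed and ignored. The Shannon entropy of $\bC$ under $P$ is $H(\bC,P)$.

{\bf Definition:} For a direction $\theta$ and an integer $n\ge1$, the {\it directional question} $\bC_{\theta,n}$ is the partition of $\Omega$ by the value of $\lfloor2^n\theta\cdot\o\rfloor$.

This question has at most $c2^n$ cells, each of volume at most $c2^{-n}$. If $\o_1$ is color and $\o_2$ is sweetness, it asks for a weighted score of the two to a prescribed precision.

\subsection{Answers}
{\bf Definition:} An {\it answer} under the prior $P$ is a message with finitely many values, the $k$th of which has probability $v_k>0$ and replaces $P$ by a prior $P^k$, where $\sum_kv_kP^k=P$.

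Thus answers may be imperfect, and they satisfy the consistency condition of \cite{PG1}. We do not tie them to a particular finite question. The {\it perfect answer} to $\bD$ has $v_k=P(D_k)$ and $P^k=P_{D_k}$.

\section{\label{s:difficulty}Question difficulty}
A {\it difficulty functional} assigns a number $G(\bC,P)\in[0,\infty)$ to every question and every prior. Questions that induce the same partition on a set of full $P$-measure are assigned the same number. We abbreviate
$$G_n(\theta,P)=G(\bC_{\theta,n},P),\qquad G_n^*(P)=\sup_\theta G_n(\theta,P).$$
The first postulate says that asking two questions in turn is as hard as asking them together. It is the chain rule of \cite{PG1}, which is equivalent to Postulate Q3$'$ there.

{\bf Postulate S} ({\it Sequentiality}). For all questions $\bC$, $\bD$ and all priors $P$,
$$G(\bC\cap\bD,P)=G(\bC,P)+\sum_{j:P(C_j)>0}P(C_j)\,G(\bD,P_{C_j}).$$

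A functional that satisfies it is called {\it sequential}. The second postulate limits the extent to which information can confuse the source. It has two parameters $\Delta,\delta\in[0,\infty)$.

{\bf Postulate L$(\Delta,\delta)$} ({\it Limited confusion}). For every Borel set $C$, every prior $P$ and every answer under $P$,
$$\sum_kv_k\,G(\{C,\overline C\},P^k)\le G(\{C,\overline C\},P)+\Delta P(C)+\delta H(\{C,\overline C\},P).$$

{\bf Definition:} $G$ is {\it concave} if it satisfies L$(0,0)$, and {\it regular} if it satisfies L$(\Delta,0)$ for some $\Delta$. Its {\it confusion coefficient} $\delta(G)\in[0,\infty]$ is the infimum of the $\delta$ for which L$(\Delta,\delta)$ holds with some $\Delta$.

For a concave source, a hint about the color of a fruit cannot, on average, make it harder to say whether the fruit is a peach. For a regular source it can. If peaches have a small probability $p$, however, the increase is $O(p)$, which is negligible beside the entropy, about $p\log(1/p)$, of the question. The coefficient $\delta(G)$ measures the harm that is not negligible in this sense.

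Postulate L is closely related to the {\it overlap} $J(\bC;\bD)=G(\bC,P)+G(\bD,P)-G(\bC\cap\bD,P)$ of \cite{PG1}. For sequential $G$ and the perfect answer to $\bD$, it reads
\begin{equation}
J(\{C,\overline C\};\bD)\ge-\Delta P(C)-\delta H(\{C,\overline C\},P).
\label{eq:J}
\end{equation}
If each $G(\bC,\cdot)$ is continuous under setwise convergence of priors, then (\ref{eq:J}) for all $C$, $\bD$, $P$ implies the whole postulate. Indeed, given an answer, choose $\bD$ so that $P(D_k\cap Q)=v_kP^k(Q)$ for all dyadic cubes $Q$ of side $2^{-m}$. This is possible because $P$ has no atoms. Then $P(D_k)=v_k$, and $P_{D_k}\to P^k$ setwise as $m\to\infty$, since both measures are bounded by $P/v_k$. This continuity is not assumed below.

The parameter $\Delta$ is included so that the original model is covered.

\begin{lemma}
If $0\le u\le\bar u<\infty$, then $G_u$ satisfies Postulates S and L$(3\bar u,0)$. For every prior of bounded density, $G_u(\bC_{\theta,n},P)=n\int u\,dP+O(1)$.
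\label{l:PG}
\end{lemma}

{\bf Proof:} Postulate S follows from $P(C\cap D)=P(C)P_C(D)$. Let $p=P(C)$ and $p_k=P^k(C)$. The contribution of $\overline C$ to $G_u(\{C,\overline C\},P^k)$ lies between $0$ and $\bar up_k\log e$. Its expectation therefore increases by at most $\bar up\log e$. The expected contribution of $C$ increases by
$$\sum_{k:p_k>0}v_k\Big(\int_Cu\,dP^k\Big)\log\frac p{p_k}\le\sum_{k:p_k>0}v_k\,\bar up_k\,\frac p{p_k}\log e\le\bar up\log e.$$
Since $2\log e<3$, Postulate L follows.

If the density is bounded, all cells of $\bC_{\theta,n}$ have probability $O(2^{-n})$, so $G_u\ge n\int u\,dP-O(1)$. The reverse inequality follows by applying this to $\bar u-u$, because $G_u+G_{\bar u-u}=\bar uH\le\bar u(n+c)$. \qed

It is convenient to extend $G$ to weights by $G(\bC,a)=|a|\,G(\bC,a/|a|)$ and $G(\bC,0)=0$. Postulate S becomes
\begin{equation}
G(\bC\cap\bD,a)=G(\bC,a)+\sum_jG(\bD,a|_{C_j}).
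\label{eq:S}
\end{equation}
In particular, refining a question does not lower its difficulty. Taking $\bC=\bD=\{\Omega\}$ shows that a question with a cell of full measure has difficulty zero.

For mutually singular weights $a$ and $b$, carried by $C$ and $\overline C$ respectively, put
$$g(a,b)=G(\{C,\overline C\},a+b).$$
This does not depend on the choice of $C$. Let $h(a,b)$ be the same quantity for $G=H$, so that $h(a,b)\le|a|+|b|$. If $a_j$ is carried by $C_j$ for each $j$, splitting off one cell at a time in (\ref{eq:S}) gives
\begin{equation}
G(\bC,a_1+\dots+a_r)=\sum_{j=1}^rg(a_j,\;a_1+\dots+a_{j-1}).
\label{eq:tel}
\end{equation}
Postulate L implies that, for mutually singular $a,b$ and finitely many weights with $\sum_ka^k\le a$ and $\sum_kb^k\le b$,
\begin{equation}
\sum_kg(a^k,b^k)\le g(a,b)+\Delta|a|+\delta h(a,b).
\label{eq:L}
\end{equation}
When both sums are exact, this is the postulate for the prior proportional to $a+b$. Otherwise, add the remainders as one more term and use $g\ge0$.

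The postulates do not mention a uniform bound on the difficulty, but they imply one.

\begin{lemma}
Let $G$ satisfy Postulates S and L$(\Delta,\delta)$.

(a) The number $K=\sup_{C,P}G(\{C,\overline C\},P)$ is finite.

(b) If every cell of $\bC$ meets at most $2^s$ cells of $\bD$, where $s\ge0$ is an integer, then $G(\bD,P)\le G(\bC,P)+Ks$. In particular, $G_n^*(P)\le K(n+c)$.

(c) If $\delta=0$ and $a\le b$, then $G(\bC,a)\le G(\bC,b)+\Delta|b|$ for every question $\bC$.
\label{l:K}
\end{lemma}

{\bf Proof:} (a) Let $\kappa(A)=\sup_PG(\{A,\overline A\},P)$. Suppose that $\kappa(A)=\infty$. Choose priors $P_i$ with $G(\{A,\overline A\},P_i)\ge4^i$, and let $P=\sum_{i\ge1}2^{-i}P_i$. There is a two-valued answer under $P$ that produces $P_i$ with probability $2^{-i}$. Postulate L gives $2^i\le G(\{A,\overline A\},P)+\Delta+\delta$ for all $i$, which is impossible. So $\kappa$ is finite on each set.

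By Postulate S, the question $\{A,\overline A\}\cap\{B,\overline B\}$ has difficulty at most $\kappa(A)+\kappa(B)$. Hence
\begin{equation}
\kappa(A\cap B),\ \kappa(A\cup B),\ \kappa(A\setminus B)\ \le\ \kappa(A)+\kappa(B).
\label{eq:sub}
\end{equation}
Call a Borel set {\it tame} if $\kappa$ is bounded on its Borel subsets, and {\it wild} otherwise. By (\ref{eq:sub}), a finite union of tame sets is tame.

We claim that every wild set $A$ has two disjoint wild subsets. Suppose not. We construct disjoint tame sets $B_1,B_2,\dotsc\subset A$ with $\kappa(B_i)\ge i$. At step $i$, the set $A'=A\setminus(B_1\cup\dots\cup B_{i-1})$ is wild, so it contains a set $B$ with $\kappa(B)\ge\kappa(A')+i$. By (\ref{eq:sub}), also $\kappa(A'\setminus B)\ge i$. One of $B$ and $A'\setminus B$ is tame, and we take it as $B_i$. Now $\bigcup_iB_{2i}$ and $\bigcup_iB_{2i-1}$ are disjoint and wild. This contradiction proves the claim.

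If $\Omega$ were wild, the claim would give infinitely many disjoint wild sets $A_i$. Choose $B_i\subset A_i$ with $\kappa(B_i)\ge\kappa(A_i)+i$, and let $B=\bigcup_iB_i$. Since $B_i=B\cap A_i$, (\ref{eq:sub}) gives $\kappa(B)\ge i$ for every $i$, contrary to the finiteness of $\kappa$. Thus $\Omega$ is tame.

(b) A question with at most $2^s$ cells of positive probability has difficulty at most $Ks$, by Postulate S and repeated halving of the list of cells. Therefore $G(\bD,P)\le G(\bC\cap\bD,P)\le G(\bC,P)+Ks$.

(c) Expand both difficulties by (\ref{eq:tel}), and compare the corresponding terms by (\ref{eq:L}). \qed

From now on, $K$ denotes the constant in part (a).

\section{\label{s:relations}Comparison of different questions}
Suppose that a random question $\bQ$ rarely lumps together points that a fixed question $\bC$ separates. The perfect answer to $\bQ$ may say almost nothing about the answer to $\bC$. Nevertheless, $\bQ$ must be nearly as difficult as $\bC$ on average.

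\begin{theorem}
Let $G$ satisfy Postulates S and L$(\Delta,\delta)$, and let $P$ be a prior. Let $\bF=\{F_x\}$ be a question, $\bC=\{C_1,\dotsc,C_r\}$ a coarsening of $\bF$, and $\bQ$ a random coarsening of $\bF$. Suppose that numbers $\gamma_{ij}\ge0$ satisfy
$$\Pr(F_x\text{ and }F_y\text{ lie in the same cell of }\bQ)\le\gamma_{ij}$$
whenever $F_y\subset C_i$, $F_x\subset C_j$ and $i<j$. Put $\beta=\sum_{i<j}\gamma_{ij}P(C_i)$. Then
$$G(\bC,P)\le\bE\,G(\bQ,P)+(K+\delta)(1+\beta)+\Delta+\delta\big(H(\bF,P)-H(\bC,P)\big).$$
\label{th:comp}
\end{theorem}

{\bf Proof:} Order the cells of $\bF$ so that those in $C_1$ come first, then those in $C_2$, and so on. Let $e_x=P|_{F_x}$, and let $j(x)$ be the index with $F_x\subset C_{j(x)}$. Define the weights
$$a_x=\sum_{y<x,\ j(y)=j(x)}e_y,\qquad\rho_x=\sum_{y<x,\ y\sim x}e_y,\qquad b_j=\sum_{i<j}\gamma_{ij}P|_{C_i},$$
where $y\sim x$ means that $F_y$ and $F_x$ lie in the same cell of $\bQ$. Note that $\sum_j|b_j|=\beta$.

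Applying (\ref{eq:S}), and then (\ref{eq:tel}) inside each cell of $\bQ$, we obtain
$$G(\bF,P)-G(\bQ,P)=\sum_xg(e_x,\rho_x).$$
The hypothesis gives $\bE\rho_x\le b_{j(x)}+a_x$, and the latter weight is singular with respect to $e_x$. The random weight $\rho_x$ takes finitely many values $\rho_x^k$, with probabilities $v_k$. Apply (\ref{eq:L}) to the pairs $(v_ke_x,v_k\rho_x^k)$ and sum over $x$. The result is
\begin{equation}
G(\bF,P)-\bE\,G(\bQ,P)\le\sum_xg(e_x,b_{j(x)}+a_x)+\Delta+\delta\sum_xh(e_x,b_{j(x)}+a_x).
\label{eq:jensen}
\end{equation}

The sums on the right can be evaluated because $b_j$ is the same for all $x$ with $j(x)=j$. Fix $j$, and consider the question whose cells are $\overline C_j$ and the $F_x\subset C_j$, under the weight $b_j+P|_{C_j}$. Compute its difficulty once by (\ref{eq:tel}), with $\overline C_j$ listed first, and once by (\ref{eq:S}), asking $\{C_j,\overline C_j\}$ first. This gives
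$$\sum_{x:j(x)=j}g(e_x,b_j+a_x)=g(P|_{C_j},b_j)+G(\bF,P|_{C_j}).$$
The first term on the right is at most $K(P(C_j)+|b_j|)$. Summing over $j$ and using (\ref{eq:S}) again,
$$\sum_xg(e_x,b_{j(x)}+a_x)\le K(1+\beta)+G(\bF,P)-G(\bC,P).$$
The same inequality holds with $h$, $1$, $H$ in place of $g$, $K$, $G$. Substitute both into (\ref{eq:jensen}) and cancel $G(\bF,P)$. \qed

We now apply the theorem to directional questions. Points that are $k$ slabs apart in one direction share a slab in a random direction with probability $O(1/k)$. The harmonic sum of these probabilities is the origin of the term $\log n$.

\begin{lemma}
Let $G$ satisfy Postulates S and L$(\Delta,\delta)$. Let $W\subset\bR^d$ be a subspace of dimension $l\ge2$, and let $\Theta$ be a set of directions in $W$ with $\sigma_W(\Theta)=\mu>0$. Then, for every direction $\theta_0\in W$, every prior $P$ and every $n\ge1$,
$$G_n(\theta_0,P)\le\sup_{\theta\in\Theta}G_n(\theta,P)+(K+\delta)\Big(\log\frac n\mu+c\Big)+\Delta+\delta(l-1)n.$$
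\label{l:geom}
\end{lemma}

{\bf Proof:} Tile $W$ by half-open cubes of side $2^{-n}$. Let $\bF$ be the question that asks which cube contains the orthogonal projection of $\o$, and let $z_x$ be the center of the cube corresponding to $F_x$. For all directions $\theta\in W$,
\begin{equation}
|\theta\cdot\o-\theta\cdot z_x|\le c2^{-n}\qquad(\o\in F_x).
\label{eq:pix}
\end{equation}

Let $\bQ_\theta$ be the coarsening of $\bF$ by the value of $\lfloor2^n\theta\cdot z_x\rfloor$. By (\ref{eq:pix}) and Lemma~\ref{l:K}(b), $G(\bQ_\theta,P)\le G_n(\theta,P)+cK$. The map $\theta\mapsto\bQ_\theta$ is Borel and takes finitely many values. So the set $\Theta'$ of directions $\theta\in W$ for which $\bQ_\theta=\bQ_{\theta'}$ for some $\theta'\in\Theta$ is Borel, and its measure is at least $\mu$. Let $\bQ=\bQ_\theta$ with $\theta$ uniform on $\Theta'$. Then
\begin{equation}
\bE\,G(\bQ,P)\le\sup_{\theta\in\Theta}G_n(\theta,P)+cK.
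\label{eq:g1}
\end{equation}

Put $s=\lceil\log(n/\mu)\rceil$. Let $C_j$ be the union of the $F_x$ with $\lfloor2^{n-s}\theta_0\cdot z_x\rfloor=j$. The index $j$ ranges over at most $c2^n$ consecutive integers. By (\ref{eq:pix}), each $C_j$ meets at most $c2^s$ cells of $\bC_{\theta_0,n}$. By a comparison of volumes in $W$, it contains at most $c2^{s+(l-1)n}$ cells of $\bF$. Hence the question $\bC=\{C_j\}$ satisfies
\begin{equation}
G_n(\theta_0,P)\le G(\bC,P)+K(s+c),\qquad H(\bF,P)-H(\bC,P)\le(l-1)n+s+c.
\label{eq:g2}
\end{equation}

If $F_y\subset C_i$, $F_x\subset C_j$ and $j\ge i+2$, then $|z_x-z_y|\ge(j-i-1)2^{s-n}$. These two cells are merged in $\bQ_\theta$ only if $|\theta\cdot(z_x-z_y)|<2^{-n}$. By (\ref{eq:band}) and $2^s\mu\ge n$, we may therefore take $\gamma_{ij}=c/(n(j-i-1))$. Taking also $\gamma_{i,i+1}=1$, we find
$$\beta\le1+\frac cn\sum_{1\le k\le c2^n}\frac1k,$$
which is bounded in terms of $d$ alone. Combine Theorem~\ref{th:comp} with (\ref{eq:g1}) and (\ref{eq:g2}). \qed

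\section{\label{s:iso}Isotropy of regular sources}
We can now state the lower bound on the difficulty of a typical direction.

\begin{theorem}
Let $G$ satisfy Postulates S and L$(\Delta,0)$. Then, for every prior $P$, every $n\ge1$ and every $t\ge0$,
$$\sigma\big\{\theta:\ G_n(\theta,P)<G_n^*(P)-K(\log n+t)-\Delta\big\}\le c\,2^{-t}.$$
\label{th:iso}
\end{theorem}

{\bf Proof:} If $K=0$, then $G$ vanishes identically and the set is empty. Otherwise let $\Theta$ be the set, and suppose that $\mu=\sigma(\Theta)>0$. Apply Lemma~\ref{l:geom} with $W=\bR^d$ and $\delta=0$, and take the supremum over $\theta_0$. Since $G_n^*(P)$ is finite, it cancels, leaving $0\le K(\log(1/\mu)+c-t)$. \qed

The next theorem shows that a scalar pseudotemperature arises even though neither isotropy nor homogeneity was postulated. A subsequence appears because we have not assumed that $G_n^*(P)/n$ converges.

\begin{theorem}
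Let $G$ be sequential and regular. For every increasing sequence of positive integers there are a subsequence and a Borel function $u:\Omega\to[0,K]$ with the following property. For all directions $\theta$ outside one null set, and for all priors $P$,
$$\frac{G_n(\theta,P)}n\longrightarrow\int_\Omega u\,dP$$
along the subsequence.
\label{th:scalar}
\end{theorem}

{\bf Proof:} Use Theorem~\ref{th:iso} with $t=2\log n$, and the Borel--Cantelli lemma. Outside a null set of directions we obtain $G_n(\theta,\lambda_Q)=G_n^*(\lambda_Q)-O(\log n)$ for every dyadic cube $Q\subset\Omega$. By a diagonal argument, choose a subsequence along which $\lambda(Q)G_n^*(\lambda_Q)/n$ has a limit $m(Q)$ for every $Q$. All limits below are taken along it.

Fix $\theta$ outside the null set, and put $f_n(a)=G(\bC_{\theta,n},a)/n$. Then $f_n(\lambda|_Q)\to m(Q)$. For every weight $a$ and every fixed question $\bD$,
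\begin{equation}
0\le f_n(a)\le K|a|+o(1),\qquad f_n(a)=\sum_{D\in\bD}f_n(a|_D)+o(1).
\label{eq:add}
\end{equation}
The first relation follows from Lemma~\ref{l:K}(b). For the second, expand $G(\bC_{\theta,n}\cap\bD,a)$ by (\ref{eq:S}) in both orders. In each expansion, the terms in which $\bD$ is the question asked have a sum bounded independently of $n$, again by Lemma~\ref{l:K}(b).

By (\ref{eq:add}), $m$ is additive on dyadic cubes and $0\le m(Q)\le K\lambda(Q)$. The martingale convergence theorem gives a function $u:\Omega\to[0,K]$ with $m(Q)=\int_Qu\,d\lambda$. It does not depend on $\theta$. Using (\ref{eq:add}) once more, we get $f_n(P)\to\int u\,dP$ whenever the density of $P$ is a dyadic step function.

Such densities are dense among all probability densities in $L^1$, so it remains to prove an equicontinuity estimate. Let $P,P'$ have densities $p,p'$ with $\|p-p'\|_1\le\eta^2$, where $0<\eta\le1$. The set $D=\{p'>(1+\eta)p\}$ has $P'(D)\le(1+1/\eta)\eta^2\le2\eta$. Also $P'|_{\overline D}\le(1+\eta)P$. By (\ref{eq:add}) and Lemma~\ref{l:K}(c),
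$$f_n(P')\le2K\eta+(1+\eta)f_n(P)+o(1)\le f_n(P)+3K\eta+o(1).$$
The same holds with $P$ and $P'$ exchanged, and the theorem follows. \qed

In view of Lemma~\ref{l:PG}, every regular sequential source thus agrees to leading order with a pseudoenergy (\ref{eq:PG}) on directional questions, for almost all directions, for priors of bounded density, and along a subsequence of resolutions.

\section{\label{s:aniso}Anisotropic sources}
\subsection{Anisotropy at logarithmic order}
We show that the term $K\log n$ in Theorem~\ref{th:iso} is attained. The source will observe $\o$ through an additive noise whose direction turns slowly from one binary scale to the next. We first need two entropy estimates. For a bounded real random variable $Y$, let $H_n(Y)$ be the entropy of $\lfloor2^nY\rfloor$.

\begin{lemma}
Let $Y=\sum_{k\ge1}y_k\varepsilon_k2^{-k}$, where $|y_k|\le1$ and the $\varepsilon_k$ are independent and uniform on $\{0,1\}$.

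(a) If $m\le n$ and $\sum_{k>m}|y_k|2^{m-k}\le\rho$, then $H_n(Y)\le n+\log(\rho+2^{m+1-n})$.

(b) If $|y_k|\ge\eta>0$ for all $k\le n$ and $\sum_{k<n}|y_{k+1}-y_k|\le T$, then
$$H_n(Y)\ge n-\log(1/\eta)-2T/\eta-2.$$
\label{l:digits}
\end{lemma}

{\bf Proof:} (a) The range of $Y$ is covered by $2^m$ intervals of length $\rho2^{-m}$. Each meets at most $\rho2^{n-m}+2$ dyadic intervals of length $2^{-n}$.

(b) Wherever $y_k<0$, replace $y_k$ by $|y_k|$ and $\varepsilon_k$ by $1-\varepsilon_k$. This shifts $Y$ by a constant and preserves the hypotheses. Then replace $y_k$ by $y_n$ for all $k>n$, which moves $Y$ by at most $2^{-n}$. The old value of $\lfloor2^nY\rfloor$ leaves at most four possibilities for the new one. It therefore suffices to prove the bound without the term $-2$ when $y_k\ge\eta$ for all $k$ and $y_k=y_n$ for $k>n$.

Put $Y_k=\sum_{i>k}y_i\varepsilon_i2^{k-i}$ and $L_k=\sum_{i>k}y_i2^{k-i}$. Then $Y_0=Y$, the variable $Y_n$ is uniform on $[0,y_n]$, and $2Y_{k-1}=y_k\varepsilon_k+Y_k$. Let $H_{\rm d}$ denote differential entropy. Computing the mutual information of $\varepsilon_k$ and $2Y_{k-1}$ in two ways gives
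$$H_{\rm d}(Y_{k-1})+1-H_{\rm d}(Y_k)=1-H(\varepsilon_k\mid Y_{k-1}).$$
Therefore $H_{\rm d}(Y)=\log y_n-\sum_{k=1}^nH(\varepsilon_k\mid Y_{k-1})$.

Since $0\le Y_k\le L_k$, the bit $\varepsilon_k$ is determined by $Y_{k-1}$ unless $y_k\le2Y_{k-1}\le L_k$. The variables $Y_k$ and $L_k-Y_k$ have the same law, so this event has probability $\Pr(Y_k\le L_k-y_k)$. Moreover, $Y_k$ is at least $\eta$ times a uniform variable on $[0,1]$. It follows that
$$H(\varepsilon_k\mid Y_{k-1})\le\frac{|L_k-y_k|}\eta\le\frac1\eta\sum_{i\ge k}|y_{i+1}-y_i|\,2^{k-i}.$$
The sum of these bounds over $k$ is at most $2T/\eta$. Finally, $H_n(Y)\ge H_{\rm d}(2^nY)=n+H_{\rm d}(Y)$. \qed

For a direction with $(\theta_1,\theta_2)\ne0$, define its {\it angle} $\vartheta\in[0,\pi)$ by $(\theta_1,\theta_2)=r(\cos\vartheta,\sin\vartheta)$, where $0<|r|\le1$.

\begin{theorem}
Let $\tau:[0,\pi]\to[0,1]$ be continuous. There is a sequential concave difficulty functional $G\le H$, hence with $K\le1$, such that $G_n^*(\lambda)=n+o(\log n)$ and, for almost every direction $\theta$,
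$$G_n(\theta,\lambda)=n-\big(\tau(\vartheta)+o(1)\big)\log n\qquad(n\to\infty).$$
\label{th:sharp}
\end{theorem}

{\bf Proof:} {\it The source.} Put $n_j=2^{j^3}$ for $j\ge0$. For $j\ge1$, call the $N_j=n_j-n_{j-1}$ integers $k$ with $n_{j-1}\le k<n_j$ the $j$th block. For $s\in[0,1]$ define the compact set
$$A_{s,j}=\{\pi/2\}\cup\{\alpha\in[1/j,\pi-1/j]:\tau(\alpha)\ge s\}.$$
For $k$ in block $j$, let $\alpha_k=\alpha_k(s)$ be the point of $A_{s,j}$ nearest to $\pi(k-n_{j-1})/N_j$, the smaller one in case of a tie. It is a Borel function of $s$, and it is nondecreasing in $k$ within each block. With bits $\varepsilon_k$ as above, set
$$\xi_s=\sum_{k\ge1}\varepsilon_k2^{-k}\,(-\sin\alpha_k,\ \cos\alpha_k,\ 0,\dotsc,0).$$
Let $\o$ have law $P$, independently of the bits, and let $Z_s\in\Omega$ be $\o+\xi_s$ reduced modulo $1$ in each coordinate. Writing $\bC(\o)$ for the cell containing $\o$, define
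$$G^s(\bC,P)=H(\bC(\o)\mid Z_s),\qquad G=\int_0^1G^s\,ds.$$
Each $G^s$ is sequential by the chain rule for entropy, concave because conditioning reduces entropy, and at most $H$. The same is then true of $G$.

Take $P=\lambda$ and omit it from the notation. Then $Z_s$ is independent of $\xi_s$. Also $\o=Z_s-\xi_s+\zeta$, where the integer vector $\zeta$ takes at most nine values. Given $Z_s$ and $\zeta$, each of $\lfloor2^n\theta\cdot\o\rfloor$ and $\lfloor2^n\theta\cdot\xi_s\rfloor$ leaves at most two possibilities for the other. Hence
$$|G_n^s(\theta)-H_n(\theta\cdot\xi_s)|\le\log18.$$
Lemma~\ref{l:digits} applies to $\theta\cdot\xi_s$ with $y_k=r\sin(\vartheta-\alpha_k)$.

{\it Three estimates.} Let $j$ be the block containing $n$. Then $\log n=j^3-O(j^2)$, so $j^2=o(\log n)$. Monotonicity within blocks gives $\sum_{k<n}|y_{k+1}-y_k|\le2\pi j$. Implied constants below are uniform in $n$ and $s$.

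For $\theta^\circ=(1,0,\dotsc,0)$ we have $|y_k|\ge\sin(1/j)$ for all $k\le n$. Lemma~\ref{l:digits}(b) gives
\begin{equation}
G_n^s(\theta^\circ)\ge n-O(j^2)\qquad(0\le s\le1).
\label{eq:e1}
\end{equation}
Since $G_n^s(\theta)\le n+c$ always, this proves the assertion about $G_n^*$.

Now fix $\theta$ with angle $\vartheta\notin\{0,\pi/2\}$. If $q>\tau(\vartheta)$, then $|\sin(\vartheta-\alpha)|$ is bounded away from zero on the compact set $\{\pi/2\}\cup\{\tau\ge q\}$. Lemma~\ref{l:digits}(b) gives
\begin{equation}
G_n^s(\theta)\ge n-O(j)\qquad(q\le s\le1).
\label{eq:e2}
\end{equation}

Next let $s\le\tau(\vartheta)$, and let $j\ge3$ be so large that $\vartheta\in A_{s,j-2}$. This threshold does not depend on $s$. Put $N=N_{j-2}$ and $m=n_{j-3}+\lfloor N\vartheta/\pi\rfloor$. If $k>m$ lies in block $j-2$, then $\pi(k-n_{j-3})/N$ is within $\pi(k-m)/N$ of $\vartheta$, and hence within the same distance of $\alpha_k$. So $|y_k|\le2\pi(k-m)/N$. If $k$ lies in a later block, then $k-m\ge N(1-\vartheta/\pi)$. In both cases $|y_k|=O((k-m)/N)$. Thus Lemma~\ref{l:digits}(a) applies with $\rho=O(1/N)$. Since $n-m\ge N$ and $\log N\ge(j-2)^3-1$, it gives
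\begin{equation}
G_n^s(\theta)\le n-\log n+O(j^2)\qquad(0\le s\le\tau(\vartheta)).
\label{eq:e3}
\end{equation}

{\it The asymptotics.} Integrating (\ref{eq:e3}), and using $G_n^s(\theta)\le n+c$ for the remaining $s$, we obtain $G_n(\theta)\le n-\tau(\vartheta)\log n+O(j^2)$.

For the opposite inequality, fix a rational $q\in(0,1]$ and let $G'=\int_0^qG^s\,ds$. This functional is sequential and concave, and its constant $K$ is at most $q$. Apply Theorem~\ref{th:iso} to it at resolution $n_i$ with $t=i$. By (\ref{eq:e1}) and the Borel--Cantelli lemma, almost every $\theta$ satisfies
$$G'_{n_i}(\theta)\ge q(n_i-i^3)-O(i^2)$$
for all large $i$. Each cell of $\bC_{\theta,n}$ meets at most $2^{n_j-n}$ cells of $\bC_{\theta,n_j}$. So Lemma~\ref{l:K}(b) yields, for all large $n$,
$$G'_n(\theta)\ge G'_{n_j}(\theta)-q(n_j-n)\ge q(n-\log n)-O(j^2).$$
If $q>\tau(\vartheta)$, adding the integral of (\ref{eq:e2}) gives $G_n(\theta)\ge n-q\log n-O(j^2)$. If $q=1$, the same holds because $G'=G$. Discard the exceptional directions for all rational $q$, and let $q$ decrease to $\tau(\vartheta)$, or take $q=1$ if $\tau(\vartheta)=1$. \qed

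Choose $\tau$ equal to $0$ on one interval and to $1$ on another. Two sets of directions of positive measure then differ in difficulty by $(1+o(1))\log n$. Thus $K\log n$ in Theorem~\ref{th:iso} cannot be replaced by $(1-\epsilon)K\log n$, for any $\epsilon>0$ and any $d\ge2$. In the plane, $\tau$ may be the quadratic form of a tensor, but any other continuous profile occurs as well.

\subsection{Anisotropy at leading order}
It remains to find what must be given up to obtain a tensor law.

\begin{theorem}
(a) Let $G$ be sequential. Suppose that, for some prior $P$, $G_n(\theta,P)/n\to\tau(\theta)$ for every direction $\theta$, where $\tau$ is continuous. Then $\delta(G)\ge\max\tau-\min\tau$.

(b) Let $\tau\ge0$ be a Lipschitz function of direction with $\tau(-\theta)=\tau(\theta)$. There is a sequential $G$ with $\delta(G)=\max\tau-\min\tau$ such that $G_n(\theta,P)=n\tau(\theta)+O(1)$, uniformly in $\theta$, for every prior $P$ of bounded density.
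\label{th:price}
\end{theorem}

{\bf Proof:} (a) We may suppose that $G$ satisfies some L$(\Delta,\delta)$. Let $W$ be a plane containing a maximizer $\theta_0$ and a minimizer of $\tau$. Given $\epsilon>0$, let $\Theta_m$ be the set of directions in $W$ with $G_n(\theta,P)\le(\min\tau+\epsilon)n$ for all $n\ge m$. The union of these sets contains an arc, so one of them has positive outer measure. Apply Lemma~\ref{l:geom} to that set, with $l=2$. Dividing by $n$ and passing to the limit gives $\max\tau\le\min\tau+\epsilon+\delta$.

(b) Assume first that $0\le\tau\le1$. We construct a sequential functional with $0\le G\le H$ and the required asymptotics. Let $\mV_m$ be the convex hull of the constant function $1$ and of all functions $2^{k\tau(\phi)}1_S$, where $\phi$ is a direction, $1\le k\le m$ and $S$ is a cell of $\bC_{\phi,k}$. For a weight $a$, put
$$\Psi_m(a)=\sup_{w\in\mV_m}\int\log w\,da\in[0,m|a|],\qquad G^{(m)}(\bC,a)=\sum_j\Psi_m(a|_{C_j})-\Psi_m(a).$$
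The functional $G^{(m)}$ satisfies (\ref{eq:S}) by cancellation. It is nonnegative because $\Psi_m$ is subadditive. If $w_j\in\mV_m$, then $w=\sum_jP(C_j)w_j$ belongs to $\mV_m$, and $w\ge P(C_j)w_j$ on $C_j$. This gives $G^{(m)}(\bC,P)\le H(\bC,P)$.

Let $P$ have density at most $M$. Every generator of $\mV_m$ has $\lambda$-integral at most $c$, so Jensen's inequality gives
\begin{equation}
0\le\Psi_m(P)\le\log(cM).
\label{eq:p1}
\end{equation}
Let $n\le m$, let $C$ be a cell of $\bC_{\theta,n}$ with $P(C)>0$, and let $S$ be a cell of $\bC_{\phi,k}$. Put $\alpha=\min(|\theta-\phi|,|\theta+\phi|)$ and $r=\max(2^{-n},\alpha/2)\le1$. Since $C$ and $S$ are slabs,
$$\lambda(C\cap S)\le c\min\Big(2^{-n},\,2^{-k},\,\frac{2^{-n-k}}\alpha\Big)\le c\,2^{-n}\min\Big(1,\frac{2^{-k}}r\Big)\le c\,2^{-n}\Big(\frac{2^{-k}}r\Big)^{\tau(\phi)}.$$
If $\Lambda$ is the Lipschitz constant of $\tau$, then $\tau(\phi)\le\tau(\theta)+2\Lambda r$. Therefore $r^{-\tau(\phi)}\le2^{n\tau(\theta)}r^{-2\Lambda r}\le e^\Lambda2^{n\tau(\theta)}$. It follows that $\int_Cw\,d\lambda\le ce^\Lambda2^{n\tau(\theta)-n}$ for every generator $w$, including the constant, and hence for every $w\in\mV_m$. Jensen's inequality gives the upper bound in
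\begin{equation}
n\tau(\theta)\le\Psi_m(P_C)\le n\tau(\theta)+\log\frac{ce^\Lambda M2^{-n}}{P(C)},
\label{eq:p2}
\end{equation}
and the choice $w=2^{n\tau(\theta)}1_C$ gives the lower bound. Average (\ref{eq:p2}) over $C$, use $H(\bC_{\theta,n},P)\le n+c$, and subtract (\ref{eq:p1}). We find that $|G^{(m)}_n(\theta,P)-n\tau(\theta)|$ is bounded in terms of $d$, $\Lambda$ and $M$, for all $m\ge n$.

By Tychonoff's theorem, the sequence $G^{(m)}$ has a cluster point $G$ in the product of the intervals $[0,H(\bC,P)]$. Sequentiality, insensitivity to null sets and the last estimate are closed conditions, so they pass to $G$.

For general $\tau$, let $D=\max\tau-\min\tau$. If $D=0$, take $G=\tau H$. Otherwise let $G'$ be the functional just constructed for $(\tau-\min\tau)/D$, and take $G=(\min\tau)H+DG'$. Entropy is concave, and for any answer
$$\sum_kv_kG'(\bC,P^k)\le\sum_kv_kH(\bC,P^k)\le H(\bC,P)\le G'(\bC,P)+H(\bC,P).$$
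Thus $G$ satisfies L$(0,D)$, and part (a) shows that $\delta(G)=D$. \qed

For a symmetric matrix $U$, let $\operatorname{gap}U$ be the difference between its largest and smallest eigenvalues.

\begin{corollary}
Let $U(\o)$ be an integrable field of symmetric matrices. Suppose that $G$ is sequential and that $G_n(\theta,P)$ obeys the tensor law (\ref{eq:tensor}) for all directions and for the uniform priors on all dyadic cubes. Then
$$\delta(G)\ge\operatorname*{ess\,sup}_\o\ \operatorname{gap}U(\o).$$
In particular, if $G$ is regular, then $U(\o)$ is a multiple of the identity almost everywhere. For every constant positive semidefinite $U$, some such $G$ attains equality.
\label{c:tensor}
\end{corollary}

{\bf Proof:} By Theorem~\ref{th:price}(a), the average of $U$ over any dyadic cube has gap at most $\delta(G)$. These averages converge to $U(\o)$ almost everywhere as the cubes shrink to $\o$. The last assertion is Theorem~\ref{th:price}(b) with $\tau(\theta)=\theta^\top U\theta$. \qed

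\section{\label{s:examples}Examples}
Let $d=2$. We begin with the original model. Let $u=0$ on the lower left quadrant $C$ and on the upper right quadrant $D$, and let $u=2$ elsewhere. Under the uniform prior, (\ref{eq:PG}) gives
$$J(\{C,\overline C\};\{D,\overline D\})=\log\frac{1/2}{(3/4)^2}=\log\frac89<0.$$
So a perfect answer can make another question harder even for a pseudoenergy. Concavity alone would exclude this source, whereas regularity admits it.

Next, take a color expert of the kind that motivates the tensor proposal in \cite{PG1}. Suppose that the source sees $\o_1$ exactly and nothing else, so that $G(\bC,P)=H(\bC(\o)\mid\o_1)$. Under the uniform prior and given $\o_1$, the score $\theta\cdot\o$ is uniform on an interval of length $|\theta_2|$. Hence
$$G_n(\theta,\lambda)=\max\{0,\;n+\log|\theta_2|\}+O(1).$$
The pure color question has difficulty zero, but every other direction has leading coefficient $1$. The tensor $\operatorname{diag}(0,1)$ would have predicted the coefficient $\theta_2^2$. This example shows that the null set in Theorem~\ref{th:scalar} cannot be removed, and that the base $2$ of the exponential in Theorem~\ref{th:iso} cannot be increased.

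Suppose instead that the source holds a finite-dimensional quantum state depending measurably on $\o$, and let $G$ be the conditional von Neumann entropy of $\bC(\o)$ given that state. This functional is sequential and lies between $0$ and $H$. It is concave by strong subadditivity \cite{LR}. Theorem~\ref{th:iso} applies with $K\le1$ and $\Delta=0$, whatever the dimension of the quantum system.

The postulates also admit sources that are not conditional entropies. If $p$ is the density of $P$, put
$$G(\bC,P)=\sum_{i\ne j}\int_{C_i}\int_{C_j}\sqrt{p(\o)p(\o')}\,d\o\,d\o'.$$
This functional is at most $1$, and it is concave because the geometric mean is. It is sequential because a pair of points separated by $\bC\cap\bD$ is either separated by $\bC$, or lies in one cell of $\bC$ and is separated by $\bD$. For a prior that is uniform on each half of the square, with masses $q$ and $1-q$, the question about the half has difficulty $\sqrt{q(1-q)}$. So $G$ is not bounded by any multiple of entropy.

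Finally, suppose that one wants a sequential source with the tensor law for $U=\operatorname{diag}(1,2)$, so that a digit of sweetness is twice as hard as a digit of color. By Corollary~\ref{c:tensor}, $\delta(G)\ge1$. For every $\epsilon>0$ there are then a prior, a yes/no question and an answer such that receiving the answer raises the expected difficulty of the question by more than $1-\epsilon$ times its entropy.

\section{\label{s:conclusion}Conclusion}
For regular sequential sources on a cube, the scalar form of the pseudotemperature is forced at leading order, in the sense of Theorem~\ref{th:scalar}. Outside small sets of directions, directional knowledge can save only about $K\log n$ on a question of $n$ digits, and it can save that much. A tensor law for a constant positive semidefinite tensor is compatible with the chain rule, but the least confusion coefficient it allows is the gap of the tensor.

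These results concern fine questions on a continuous parameter space. They do not exclude tensor models that abandon the chain rule, or in which the tensor affects only lower order terms, and they say nothing about a fixed small parameter space. We also do not know whether Theorem~\ref{th:iso} remains true when Postulate L is required only for perfect answers and no continuity in the prior is assumed.

\end{document}
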